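# Distributed Averaging Between Additive and Multiplicative Noises: An Exact Gain Condition for I.I.D. Network Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time distributed averaging when the noise on a link has intensity proportional to $|x_j-x_i|^\alpha$, $0<\alpha<1$, and determine how slowly the algorithm gain may decrease. The graphs are i.i.d., possibly signed, with a nonnegative, balanced and strongly connected mean. The noises are i.i.d. with a bounded density, and weights and noises have finite third moments. For every gain $c(k)\downarrow0$ with $\sum_kc(k)=\infty$, one series decides between mean square and almost sure average consensus, and almost sure divergence from every non-consensus initial state. The series depends on an effective dimension $d\ge1$, determined by $\alpha$ and the second moments of the links. Its terms are $c(k)^p$, where
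$$p=\frac{4-\min\{d,2\alpha\}}{2-2\alpha},$$
with a logarithmic correction when $d=2\alpha$. The condition is the same for all these networks when $\alpha<1/2$, and depends on the network when $\alpha\ge1/2$. For dependent graph flows that are conditionally balanced and uniformly conditionally jointly connected, with bounded conditional second moments, we show that the exponent $(2-\alpha)/(1-\alpha)$ is sufficient and is the best possible over the class.

## I. Introduction

The gain of a noisy averaging algorithm has two jobs. It must be large enough to remove the disagreement between agents, and small enough to stop their centroid from wandering. How small is small enough depends on how the noise intensity behaves near agreement.

For additive noises, Huang and Manton [2], Kar and Moura [3] and Li and Zhang [4] established consensus under $\sum c(k)=\infty$ and $\sum c^2(k)<\infty$. Zong *et al.* [5] proved necessity of square integrability in continuous time with delays. Chen *et al.* [6] found the critical connectivity for switching graphs, and Gąsieniec *et al.* [7] recently treated square summable gains driven by local counters. For multiplicative noises, whose intensity is at most linear in the relative state, Ni and Li [8] obtained consensus with decreasing gains, and Li *et al.* [9] showed that a small constant gain suffices. Li and Wang [1] allowed any intensity with $|f(u)|\le\sigma|u|+b$ over dependent, signed random graphs, and proved average consensus for square summable gains.

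The model of [1] contains the whole scale $f(u)=\sigma|u|^\alpha$, $0<\alpha<1$, between the two classical cases. For example, $\alpha=1/2$ describes an error whose variance is proportional to the measured distance. Such a noise vanishes at agreement, but dominates the measured signal near agreement. We ask what replaces square summability on this scale.

To our knowledge this question has not been studied. Square summability can be relaxed for stochastic approximation with a single stable root [10], but averaging has a line of equilibria, along which errors accumulate. Scalar diffusions with coefficient $|x|^\alpha$, $1/2\le\alpha<1$, are absorbed at zero [11], whereas the discrete algorithm overshoots agreement and starts again. Our contributions are as follows.

I. For i.i.d. graphs and noises satisfying the assumptions of Section II, we give a necessary and sufficient condition on a monotone gain, including all borderline cases. We also find the order of growth of the centroid variance.

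II. We show how the condition depends on the network. For $\alpha=1/2$, it is $\sum c^3(k)<\infty$ for three or more agents, and $\sum c^3(k)/\log(e+1/c(k))<\infty$ for two. For $\alpha>1/2$, it depends on the relative noise levels of the links. We exhibit a fixed graph and a fixed gain for which *increasing* some noise levels changes almost sure divergence into almost sure consensus.

III. For the dependent graph flows and martingale noises of [1], with $|f(u)|\le\sigma(|u|+|u|^\alpha)$, we replace square summability by $\sum c(k)^{(2-\alpha)/(1-\alpha)}<\infty$. This exponent cannot be increased over that class.

Our Lyapunov functions follow Lamperti's method for chains with asymptotically zero drift [12], [13]. The notion of effective dimension goes back to Meyers and Serrin [14], and the associated eigenvalue problem on a sphere is familiar from moment Lyapunov exponents [15]. The operator arising here is degenerate and has nonsmooth coefficients. We treat it by a finite-difference estimate in the spirit of [16], [17], together with the Bernstein and Moser techniques [18].

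Section II formulates the problem. Section III proves the main results, Section IV treats particular networks, and Section V concludes. Auxiliary lemmas are in the Appendix.

Notation and symbols:

- $\mathbf 1$: the all-ones vector; $e_i$: the coordinate vectors; $P=I_N-\mathbf 1\mathbf 1^T/N$.
- $\mathbb H=\mathbf 1^\perp$, $\mathbb H_0=\mathbb H\setminus\{0\}$; $\mathbb S$: the unit sphere of $\mathbb H$.
- $r(x)=\|x\|$, $u_{ij}(x)=x_j-x_i$; $\mathbb A=\{x\in\mathbb H:1/2<r<2\}$.
- $\partial_i$: differentiation in $\mathbb H$ along $Pe_i$.
- $m$-homogeneous: $F(tx)=t^mF(x)$ for $t>0$.
- $C,a$: positive constants that may change between occurrences.
- $f\asymp g$: $ag\le f\le Cg$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

A weighted digraph on $N\ge2$ agents is a real matrix $A=[a_{ij}]$ with zero diagonal, where $a_{ij}\ne0$ means that $i$ hears $j$. Its Laplacian is $L=\operatorname{diag}(A\mathbf 1)-A$. It is balanced if $\mathbf 1^TL=0$. If it is balanced with nonnegative weights, then $\hat L=(L+L^T)/2$ is positive semidefinite. If it is also strongly connected, then $\hat L$ is positive definite on $\mathbb H$.

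### B. Problem Formulation

Given random digraphs $A(k)$ and a deterministic $X(0)\in\mathbb R^N$, the algorithm of [1] is
$$X(k+1)=X(k)-c(k)L(k)X(k)+c(k)w(k,X(k)),\tag{1}$$
$$w_i(k,x)=\sum_ja_{ij}(k)f_{ji}(x_j-x_i)\xi_{ji}(k).$$
Put $\bar x(k)=\mathbf 1^TX(k)/N$, $\delta(k)=PX(k)$ and $V(k)=\|\delta(k)\|^2$. Let $\mathcal F(k)$ be generated by the graphs and noises up to time $k$. We use the following assumptions.

**(A1)** The gain is deterministic, positive and nonincreasing, with $c(k)\to0$ and $\sum_kc(k)=\infty$.

**(A2)** $f_{ji}(u)=\sigma_{ji}|u|^\alpha$, where $\sigma_{ji}>0$ and $0<\alpha<1$.

**(A3)** The $\xi_{ji}(k)$ are i.i.d. over $(j,i,k)$ and independent of the graphs. They have mean zero, variance one, a finite third absolute moment and a bounded density.

**(A4)** The $A(k)$ are i.i.d. with $E\|A(0)\|^3<\infty$. The mean digraph $E[A(0)]$ has nonnegative weights, and is balanced and strongly connected.

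**Remark 1.** Assumption (A4) allows a fixed graph, gossip, correlated link failures and weights that are sometimes negative. No individual $A(k)$ needs to be balanced or connected.

**Definition 1** ([1], [4]). System (1) achieves *mean square and almost sure average consensus* if, for every $X(0)$, all $x_i(k)$ converge in mean square and almost surely to one square integrable variable $x^*$ with $E[x^*]=\bar x(0)$.

## III. Main Results

We begin by defining the effective dimension. Put
$$q_{ij}=\sigma_{ji}^2E[a_{ij}^2(0)],\qquad s_i(x)=\sum_jq_{ij}|u_{ij}(x)|^{2\alpha}.$$
By (A4), the digraph $[q_{ij}]$ is strongly connected, so $\sum_is_i\asymp r^{2\alpha}$ on $\mathbb H$. Define
$$\mathcal QF=\tfrac12\sum_is_i\partial_i^2F,\qquad \Gamma(F,G)=\tfrac12\sum_is_i\,\partial_iF\,\partial_iG,\qquad\Gamma(F)=\Gamma(F,F).$$
A *gauge* is a function $\ell=\log r+\varphi$ on $\mathbb H_0$ with $\varphi$ $0$-homogeneous. The *effective dimension* is
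$$d=\sup\{t:\ \mathcal Q\ell+(2-t)\Gamma(\ell)>0\text{ on }\mathbb H_0\text{ for some smooth gauge }\ell\}.\tag{2}$$
For the generator of Brownian motion in $\mathbb R^n$, this formula gives $n$. Lemma A.1 shows that $d=1$ if $N=2$, that $d>1$ if $N\ge3$, and that
$$\min_{\mathbb S}D\le d\le\max_{\mathbb S}D,\qquad D(x)=\Big(1-\frac1N\Big)\frac{r^2\sum_is_i(x)}{\sum_is_i(x)x_i^2}.\tag{3}$$
Finally, let
$$\psi(c)=\begin{cases}c^{(2-\alpha)/(1-\alpha)},&d>2\alpha,\\[2pt] c^{(2-\alpha)/(1-\alpha)}/\log(e+1/c),&d=2\alpha,\\[2pt] c^{(4-d)/(2-2\alpha)},&d<2\alpha.\end{cases}$$

**Theorem 1.** *Assume (A1)–(A4).*

*(i) If $\sum_k\psi(c(k))<\infty$, then (1) achieves mean square and almost sure average consensus.*

*(ii) If $\sum_k\psi(c(k))=\infty$ and $\delta(0)\ne0$, then almost surely $\bar x(k)$ has no finite limit.*

*(iii) If $\delta(0)\neq0$, then, with constants independent of $n$,*
$$1+\operatorname{Var}(\bar x(n))\asymp1+\sum_{k<n}\psi(c(k)).$$

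**Proof.** Write
$$\beta=2-2\alpha,\qquad\kappa=2-d,\qquad\nu=\max\{\kappa,\beta\}<2,\qquad\theta=\beta/4.$$
Let $\Lambda(t)$ be $1$, $\log(e+t)$ or $t^{\kappa-\beta}$ according as $\kappa<\beta$, $\kappa=\beta$ or $\kappa>\beta$, and put $T(t)=t^\beta\Lambda(t)$. For a small gain $c$, put
$$\varepsilon=c^{1/\beta},\qquad\pi=1/\Lambda(1/\varepsilon).$$
Then $c\pi=1/T(1/\varepsilon)$ and $\psi(c)\asymp c\varepsilon^2\pi$.

The proof has six steps. Steps 1–4 concern one iteration with a sufficiently small gain $c$, and their constants do not depend on $c$ or on the state.

**Step 1: To rescale one iteration.**

Let $(L,w)$ be distributed as $(L(0),w(0,\cdot))$, and put $\bar L=E[L]$. An error $\delta=\varepsilon z$ is mapped to $\varepsilon z'$, where
$$z'=z+\zeta,\qquad\zeta=-cPLz+\sqrt c\,Pw(z).$$
With $r=\|z\|$, we have
$$E\zeta=-c\bar Lz,\quad E\zeta\zeta^T=cP\operatorname{diag}(s_i(z))P+O(c^2r^2),\quad E\|\zeta\|^3\le C(c^{3/2}r^{3\alpha}+c^3r^3).\tag{4}$$
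Define $\mathcal DF(z)=c^{-1}(E[F(z')]-F(z))$. By (A4) and (4),
$$ar^{2\alpha}-Cr^2\le\mathcal Dr^2\le Cr^{2\alpha}-ar^2.\tag{5}$$

Let $0<r\le1$ and $t=r/\varepsilon$. Suppose that $|F(x)|\le B(1+\|x\|/r)^3$ on $\mathbb H$. Suppose also that, on the ball $\|x-z\|\le r/2$, we have $\|\nabla^jF\|\le Br^{-j}$ for $j=1,2$ and $\|\nabla^3F\|\le B'r^{-3}$, where $B'\ge B$. The remainder of the second-order Taylor expansion at $z$ is then at most $CB'\|\zeta\|^3/r^3$, whether or not $\|\zeta\|\le r/2$. Hence
$$|\mathcal DF(z)-\mathcal QF(z)|\le CB+CB'r^{-\beta}t^{-\beta/2}.\tag{6}$$

We will combine functions by minima and maxima. If $F=\min_jF_j$ and $F(z)=F_j(z)$, then $\mathcal DF(z)\le\mathcal DF_j(z)$. The reverse inequality holds for a maximum.

Call a family $F=F_\varepsilon$ *regular* if $\varepsilon^2F_\varepsilon(x/\varepsilon)$ is bounded and Lipschitz in $\varepsilon$, uniformly in $x$. This holds if $|F|+r\|\nabla F\|+\varepsilon|\partial_\varepsilon F|\le C$, and it is preserved by finite minima and maxima.

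**Step 2: To construct Lyapunov functions at intermediate scales.**

Lemma A.6 provides numbers $0<\eta<\theta$ and $\nu<m<\min\{2,\nu+\beta\}$, and a smooth positive $m$-homogeneous function $U$ on $\mathbb H_0$ with $\mathcal QU\ge ar^{m-\beta}$. Set $U(0)=0$. The lemma also provides smooth functions $\Phi_\pm$ on $\mathbb H$ such that, for large $r$,
$$\begin{gathered}\Phi_\pm\asymp T(r),\qquad\|\nabla^j\Phi_\pm\|\le CT(r)r^{-j}\ (j=1,2),\qquad\|\nabla^3\Phi_\pm\|\le CT(r)r^{\theta-3},\\ \mathcal Q\Phi_+\ge a+a\Lambda(r)r^{-\eta},\qquad\mathcal Q\Phi_-\le C-a\Lambda(r)r^{-\eta}.\end{gathered}\tag{7}$$
Take a smooth $\chi:\mathbb H\to[0,1]$ that equals $1$ for $r\le1/2$ and $0$ for $r\ge1$. Set
$$J_\pm(z)=\chi(z)\big[c\pi\,\Phi_\pm(z/\varepsilon)\pm\lambda U(z)\big]+1-\chi(z).$$
These families are regular by (7).

For $r\le1$ we have $c\pi T(r/\varepsilon)\le r^\nu$. The ratio of the two sides tends to $1$ as $c\to0$, locally uniformly in $r\in(0,1]$. We can therefore fix $\lambda>0$ so small that, for each $r_0>0$ and all sufficiently small $c$,
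$$J_-\ge a\min\{r,1\}^\nu\ \text{ for }r\ge r_0,\qquad|J_\pm|\le C(r^\nu+c\pi)\ \text{ on }\mathbb H.\tag{8}$$

Let $t=r/\varepsilon$ be large and $r\le1/4$. Then
$$\mathcal QJ_\pm(z)=\pi(\mathcal Q\Phi_\pm)(z/\varepsilon)\pm\lambda\mathcal QU(z).$$
Apply (6) to $\chi c\pi\Phi_\pm(\cdot/\varepsilon)$ with $B=C\pi r^\beta\Lambda(t)$ and $B'=Bt^\theta$. Apply it to the rest of $J_\pm$ with $B=B'=Cr^m$. This gives
$$|\mathcal DJ_\pm-\mathcal QJ_\pm|\le C\pi\Lambda(t)t^{-\theta}+Cr^\nu+Cr^{m-\beta}(r^\beta+t^{-\beta/2}).$$
Since $\eta<\theta$ and $m-\beta<\min\{\nu,2\alpha\}$, there are a large $M$ and a small $r_1>0$ such that
$$\mathcal DJ_+\ge a\pi,\qquad\mathcal DJ_-\le C\pi-ar^{2\alpha}\qquad(M\varepsilon\le r\le r_1).\tag{9}$$

We extend each inequality to a further region. As $\varepsilon^m\le Cc\pi$, we have
$$|J_\pm(x)|\le Cc\pi(1+\|x\|/\varepsilon)^3.\tag{10}$$
For $r\le M\varepsilon$, (4) and (10) give $|\mathcal DJ_-|\le C\pi$, and also $r^{2\alpha}\le C\pi$. Thus the second inequality of (9) holds for all $r\le r_1$.

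For $r\ge r_1$, the remainder of the first-order Taylor expansion of $J_+$ is at most $C\|\zeta\|^2/r^2$. So $\mathcal DJ_+\ge-C$ there, and
$$\mathcal DJ_+\ge a\pi-C1_{\{r>r_1\}}\qquad(r\ge M\varepsilon).\tag{11}$$

**Step 3: To construct a global function for the upper bound.**

By (5), there is $K\ge1$ with
$$\mathcal Dr^2\le Cr^{2\alpha}1_{\{r\le K\}}-a(r^2+r^{2\alpha}).$$
By (8), there are $b>0$ and $r_2\in(0,r_1)$ such that $J_->b$ for $r\ge r_1$, and $J_-<b/2$ for $r\le r_2$.

Lemma A.1 gives $\Gamma(\log r)\asymp r^{-\beta}$. Consequently, for a sufficiently large $n$,
$$(\mathcal Q-\bar Lz\cdot\nabla)(-r^{-n})\le-nr^{-n}\big[(n+2-D)\Gamma(\log r)-C\big]<0\qquad(0<r\le K).$$
Let $R$ be a smooth, bounded, radially nondecreasing function that equals a positive multiple of $K^{-n}-r^{-n}$ for $r\ge r_2/2$. Scale it so that $R\ge-b/2$. By (4), $\mathcal DR\to(\mathcal Q-\bar Lz\cdot\nabla)R$ locally uniformly as $c\to0$. Hence $\mathcal DR\le-a$ for $r_2\le r\le K$.

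Consider the regular family $F=\min\{J_-,\,b+R,\,b\}$. For $r>K$ it takes its maximal value $b$, so $\mathcal DF\le0$. For $r\le K$, either $F=J_-$ and $r<r_1$, or $F=b+R$ and $r>r_2$. In all cases $\mathcal DF\le C\pi-ar^{2\alpha}1_{\{r\le K\}}$. For a large constant $C_1$, it follows that
$$\mathcal D(r^2+C_1F)\le C\pi-a(r^2+r^{2\alpha})\quad\text{on }\mathbb H.\tag{12}$$

**Step 4: To construct a global function for the lower bound.**

By (10), choose $b_1$ with $J_+<b_1c\pi$ for $r\le M\varepsilon$. By (7), choose $M_1>M$ with $J_+>(b_1+1)c\pi$ for $r\ge M_1\varepsilon$. Take the functions $H_0\le0$ and $H_1\in[0,1]$ of Lemma A.7, and put
$$G_1(z)=\max\{J_+(z)-b_1c\pi,\ c\pi H_1(z/\varepsilon)\},\qquad G_0(z)=c\pi H_0(z/\varepsilon).$$
The first entry of the maximum can attain it only if $r>M\varepsilon$, and the second only if $r<M_1\varepsilon$. With $t=r/\varepsilon$, (11) and Lemma A.7 therefore give
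$$\mathcal DG_1\ge a\pi\min\{t,1\}^{2\alpha}-C1_{\{r>r_1\}},\qquad\mathcal DG_0\ge\pi\big(a\log^+(1/t)-C\big).$$
The last expression is at least $\pi$ when $t$ is below a fixed $t_0>0$. So, for a small constant $\mu>0$, the function $G=G_1+\mu G_0$ satisfies
$$\mathcal DG\ge a\pi-C1_{\{r>r_1\}}\quad\text{on }\mathbb H_0.\tag{13}$$
The family $G_1$ is regular. Also, $\varepsilon^2G_0(x/\varepsilon)=\varepsilon^2H_0(x/\varepsilon^2)/T(1/\varepsilon)$ is nonpositive, and it does not decrease when $\varepsilon$ decreases.

**Step 5: To prove (i) and the upper bound in (iii).**

Choose $k_0$ such that Steps 1–4 apply to $c(k)$ for $k\ge k_0$. Put
$$\varepsilon_k=c(k)^{1/\beta},\qquad z(k)=\delta(k)/\varepsilon_k,\qquad\omega_k=c(k)\varepsilon_k^2.$$
Then $\omega_k\|z(k)\|^2=c(k)V(k)$ and $\omega_k\|z(k)\|^{2\alpha}=c^2(k)V^\alpha(k)$. The variables $Y_k=V(k)+C_1\varepsilon_k^2F_{\varepsilon_k}(z(k))$ are uniformly bounded below. By (12) and regularity,
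$$EY_{k+1}\le EY_k+C\psi(c(k))+C(\varepsilon_k-\varepsilon_{k+1})-aE[c(k)V(k)+c^2(k)V^\alpha(k)].$$
Summation gives
$$\sum_{k<n}E[c(k)V(k)+c^2(k)V^\alpha(k)]\le C+C\sum_{k<n}\psi(c(k)).\tag{14}$$
Since the mean graph is balanced, $\bar x(k)$ is a martingale. By (A3), the conditional variance $v_k$ of its increment satisfies
$$ac^2(k)V^\alpha(k)\le v_k\le Cc^2(k)\big(V(k)+V^\alpha(k)\big).\tag{15}$$
This proves the upper bound in (iii).

Suppose the left side of (14) is bounded. Then $\bar x(k)$ is bounded in $L^2$, so it converges almost surely and in mean square to some $x^*$ with mean $\bar x(0)$. Moreover,
$$E[V(k+1)\mid\mathcal F(k-1)]\le V(k)+Cc^2(k)\big(V(k)+V^\alpha(k)\big),$$
and the last term has summable expectation. Thus $EV(k)$ converges, and $V(k)$ converges almost surely by supermartingale convergence. Since $\sum c(k)EV(k)<\infty$ and $\sum c(k)=\infty$, both limits are zero. This proves (i).

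**Step 6: To prove (ii) and the lower bound in (iii).**

By Lemma A.7, almost surely $\delta(k)\ne0$ for all $k$. Put
$$Y'_k=\varepsilon_k^2G_{\varepsilon_k}(z(k)),\qquad S_n=\sum_{k_0\le k<n}\omega_k1_{\{\|z(k)\|>r_1\}}.$$
Step 4 gives $Y'_k\le C$ and
$$E[Y'_{k+1}\mid\mathcal F(k-1)]\ge Y'_k+a\psi(c(k))-C(\varepsilon_k-\varepsilon_{k+1})-C(S_{k+1}-S_k).$$
The events $\Omega_j=\{Y'_{k_0}\ge-j\}$ increase to an event of probability one. On each of them, the $Y'_k$ are integrable by induction. For a bounded stopping time $\tau\ge k_0$, optional stopping gives
$$aE\Big[1_{\Omega_j}\sum_{k_0\le k<\tau}\psi(c(k))\Big]\le C+j+CE[S_\tau].\tag{16}$$
By (15), $S_n\le C\sum_{k<n}v_k$. Taking $\tau=n$, and $j$ with $\mathbb P(\Omega_j)\ge1/2$, proves the lower bound in (iii).

Now let $\sum\psi(c(k))=\infty$. Take $\tau=\min\{n,\inf\{k:S_k>B\}\}$, so that $S_\tau\le B+1$. Letting $n\to\infty$ in (16) shows that $\mathbb P(\Omega_j,\ S_\infty\le B)=0$ for all $j$ and $B$. Hence $\sum v_k=\infty$ almost surely.

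The increment of $\bar x$ is a linear combination of the variables $a_{ij}(k)$ and $a_{ij}(k)\xi_{ji}(k)$, with $\mathcal F(k-1)$-measurable coefficients. These variables are independent of $\mathcal F(k-1)$ and have a fixed joint law. The $L^1$ and $L^2$ norms are equivalent on their finite-dimensional span. Lemma A.8 therefore applies and proves (ii). ∎

**Remark 2.** The result can be interpreted through two scales. Noise and drift balance at $\|\delta\|\approx\varepsilon$, while one noise increment is as large as the error itself at $\|\delta\|\approx\varepsilon^2$. The factor $\pi$ plays the role of the fraction of time spent at the larger scale. When $d<2\alpha$, that scale is reached only in rare excursions, and these excursions govern the motion of the centroid.

The sufficiency of the first form of $\psi$ needs no independence in time. Conditions (b) and (c) below are the noise and connectivity conditions of [1].

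**Theorem 2.** *Assume (A1) and the following conditions.*

*(a) The $f_{ji}$ are measurable and $|f_{ji}(u)|\le\sigma(|u|+|u|^\alpha)$, where $0<\alpha<1$.*

*(b) The noise vectors are martingale differences with uniformly bounded conditional second moments, and are independent of the graph flow.*

*(c) Almost surely, $E[A(k)\mid\mathcal F(k-1)]$ is nonnegative and balanced. There are an integer $h\ge1$ and $\lambda_0>0$ such that, for all $m\ge0$, almost surely*
$$\sum_{k=mh}^{(m+1)h-1}x^TE[\hat L(k)\mid\mathcal F(mh-1)]x\ge\lambda_0\|x\|^2,\qquad x\in\mathbb H.$$

*(d) $\sup_kE[\|L(k)\|^2\mid\mathcal F(k-1)]\le C$ almost surely.*

*If $\sum_kc(k)^{(2-\alpha)/(1-\alpha)}<\infty$, then (1) achieves mean square and almost sure average consensus.*

**Proof.** The matrices $B_k=E[\hat L(k)\mid\mathcal F(k-1)]$ are uniformly bounded and positive semidefinite. Put
$$V_k=EV(k),\qquad R_k=E[\delta^T(k)B_k\delta(k)],\qquad\Delta_k=E\|X(k+1)-X(k)\|^2.$$
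By (b), the graph and the noises at time $k$ are conditionally independent given $\mathcal F(k-1)$. Hence $\bar x(k)$ is a martingale and, by Jensen's inequality,
$$\Delta_k\le Cc^2(k)(V_k+V_k^\alpha),\qquad V_{k+1}\le V_k-2c(k)R_k+\Delta_k.\tag{17}$$
Let $I_m=\{mh,\dots,(m+1)h-1\}$. Condition (c) gives
$$\lambda_0V_{mh}\le\sum_{l\in I_m}E[\delta^T(mh)B_l\delta(mh)]\le2\sum_{l\in I_m}R_l+C\sum_{l\in I_m}\Delta_l.$$
For $k\in I_{m+1}$, we have $V_k\le V_{mh}+\sum_{l\in I_m\cup I_{m+1}}\Delta_l$, and $c(k)\le c(l)$ for every $l\in I_m$. Multiply by $c(k)$, sum, and bound $\sum c(l)R_l$ by (17). The result is
$$\sum_{k<nh}c(k)V_k\le C+C\sum_{k<nh}c^2(k)(V_k+V_k^\alpha).$$
For each $\eta>0$, Young's inequality gives $c^2V^\alpha\le\eta cV+C_\eta c^{(2-\alpha)/(1-\alpha)}$. Taking $\eta$ small and using $c(k)\to0$, we obtain $\sum_k[c(k)V_k+c^2(k)V_k^\alpha]<\infty$. The last paragraph of Step 5 completes the proof. ∎

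**Remark 3.** By Theorem 3(i) below, for every $\alpha$ there are networks with $d>2\alpha$. Theorem 1(ii) then shows that the series condition in Theorem 2 cannot be weakened over the class of systems it covers.

## IV. Special Cases

Assume (A1)–(A4) throughout this section. For two agents, $d=1$, and the terms of the decisive series are
$$c^{(2-\alpha)/(1-\alpha)}\ \ (\alpha<\tfrac12),\qquad\frac{c^3}{\log(e+1/c)}\ \ (\alpha=\tfrac12),\qquad c^{3/(2-2\alpha)}\ \ (\alpha>\tfrac12).$$
For $N\ge3$ and $\alpha\le1/2$, we always have $d>2\alpha$. We next examine two families in which $\alpha$ may be larger.

### A. Symmetric second moments

**Theorem 3.** *(i) If $q_{ij}=q_{ji}$ for all $i,j$, then $d\ge2-2/N$. In particular, for $\alpha<1-1/N$, mean square and almost sure average consensus holds if and only if $\sum c(k)^{(2-\alpha)/(1-\alpha)}<\infty$.*

*(ii) If $N=3$, all $q_{ij}$ with $i\ne j$ are equal, and $\alpha\ge1/2$, then $8/5\le d\le16/9$. In particular, $d<2\alpha$ for $\alpha>8/9$.*

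**Proof.** (i) By symmetry,
$$\sum_is_ix_i^2=\sum_{i<j}q_{ij}|u_{ij}|^{2\alpha}(x_i^2+x_j^2)\le\frac{r^2}2\sum_is_i.$$
Now use (3) and Theorem 1.

(ii) On $\mathbb S$ we have $x_i^2+x_j^2=(1+u_{ij}^2)/3$. Hence $D=4/(1+M_\alpha)$, where
$$M_\alpha=\sum_{i<j}|u_{ij}|^{2\alpha+2}\Big/\sum_{i<j}|u_{ij}|^{2\alpha}.$$
This ratio is nondecreasing in $\alpha$, by log-convexity of power sums. The three gaps $|u_{ij}|$ are proportional to $t,1-t,1$ for some $t\in[0,1]$, and their squares sum to $3$. With $y=t(1-t)\le1/4$, direct calculation gives
$$M_1=\frac32,\qquad M_{1/2}=\frac{3(2-3y)}{4(1-y)}\ge\frac54.$$
Apply (3). ∎

### B. Stars with unequal receivers

**Theorem 4.** *Fix $N\ge3$ and $\alpha>1/2$. Let $q_{i1}=1$ and $q_{1i}=\eta>0$ for $i\ge2$, and let all other $q_{ij}$ vanish. Then $d\to1$ as $\eta\to0$.*

**Proof.** Use the coordinates $y_i=x_i-x_1$, $i\ge2$, in which $\partial_i=\partial/\partial y_i$. For $0<t\le1$, let
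$$\rho=\sum_{j\ge2}(y_j^2+t^2\|y\|^2)^{1/2}.$$
Work on $\|y\|=1$, where $1\le\rho\le C$. For $i\ge2$,
$$s_i\partial_i^2\rho\le|y_i|^{2\alpha}\Big(\frac{2t^2}{(y_i^2+t^2)^{3/2}}+Nt\Big)\le Ct^{2\alpha-1}.$$
The hub contributes at most $C_t\eta$ to $\mathcal Q\rho$. Euler's identity $\rho=\sum_{i\ge2}y_i\partial_i\rho$ and the Cauchy–Schwarz inequality give $\Gamma(\rho)\ge a$, uniformly in $t$ and $\eta$. Thus
$$\mathcal Q\log\rho+\Gamma(\log\rho)=\mathcal Q\rho/\rho\le(Ct^{2\alpha-1}+C_t\eta)\,\Gamma(\log\rho).$$
Lemma A.1 yields $1<d\le1+Ct^{2\alpha-1}+C_t\eta$. Let $\eta\to0$ and then $t\to0$. ∎

**Remark 4.** Multiplying all $q_{ij}$ by one constant does not change $d$. So Theorem 4 also applies when the hub's noise level is fixed and the leaves' noise levels increase.

Take a fixed undirected star with five agents, unit weights, Gaussian noises, $\alpha=3/4$ and $c(k)=(k+1)^{-0.18}$. With equal noise levels, the exponent is $5$ by Theorem 3(i), and the algorithm diverges almost surely whenever $\delta(0)\ne0$. As the common noise level of the leaves grows, the exponent tends to $6$. Since $6\times0.18>1$, the same algorithm then achieves average consensus.

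## V. Conclusion

For noise intensities $\sigma_{ji}|x_j-x_i|^\alpha$, and under the i.i.d. assumptions (A3)–(A4), we have characterized the monotone, vanishing, nonsummable gains that give average consensus. The network enters the condition only through the effective dimension of its second moments. For the dependent flows of [1], we have found the best condition valid over the whole class. We do not determine the exact condition for an individual dependent flow, such as a given Markov chain.

## Appendix

We keep the notation $\beta,\kappa,\nu,\theta,\Lambda,T$ from the proof of Theorem 1.

**Lemma A.1.** *If a smooth gauge $\ell$ satisfies $\mathcal Q\ell+(2-t)\Gamma(\ell)\le0$, then $d\le t$. Moreover, $\Gamma(\log r)>0$ on $\mathbb H_0$ and (3) holds. If $N=2$, then $D=d=1$. If $N\ge3$, then $d>1$.*

**Proof.** Let $(t_1,\ell_1)$ be admissible in (2). At a maximum of the $0$-homogeneous function $\ell_1-\ell$, the gradients of the two gauges agree and $\mathcal Q\ell_1\le\mathcal Q\ell$. Hence $(t-t_1)\Gamma(\ell)>0$ there, and $t_1<t$.

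Let $x\in\mathbb H_0$. By strong connectivity, some index $i$ maximizing $x_i$ has $q_{ij}>0$ for some $j$ with $x_j<x_i$. Then $s_ix_i^2>0$, so $\Gamma(\log r)>0$. Direct differentiation gives $\mathcal Q\log r=(D-2)\Gamma(\log r)$, which proves (3).

Finally, $x_i^2\le(1-1/N)r^2$, with equality exactly when $x$ is parallel to $Pe_i$. So $D\ge1$, and $D\equiv1$ for $N=2$. For $N\ge3$, $D(x)=1$ would require $x\parallel Pe_i$ for one $i$, and $s_j(x)=0$ for all $j\ne i$. This is impossible, because some $q_{ji}$ is positive. ∎

**Lemma A.2** (Subelliptic estimate). *There is $\gamma\in(1-\alpha,1)$ such that, for $f\in C_c^1(\mathbb A)$,*
$$\|f\|_{H^\gamma(\mathbb H)}^2\le C\int\Big(f^2+\sum_is_i(\partial_if)^2\Big).$$

**Proof.** By a partition of unity, we may assume that $s_{j_0}\ge a$ on the support of $f$, for some $j_0$. Normalize the integral to be $1$, and write $\Delta_j^hf(x)=f(x+hPe_j)-f(x)$. Then $\|\Delta_{j_0}^hf\|_2\le Ch$.

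Suppose that $\|\Delta_j^hf\|_2\le Ch^\gamma$ for all $h>0$, where $1-\alpha<\gamma\le1$, and that $q_{ij}>0$. For $0<h\le1$, put
$$t=h^{1/(\gamma+\alpha)}\ge h,\qquad B=\{|u_{ij}|\ge2t\}.$$
On the segment from $x\in B$ to $x+hPe_i$, we have $s_i\ge q_{ij}t^{2\alpha}$. Therefore $\|\Delta_i^hf\|_{L^2(B)}\le Cht^{-\alpha}$. Translation by $4tPe_j$ maps the complement of $B$ into $B$, so
$$\|\Delta_i^hf\|_{L^2(B^c)}\le\|\Delta_i^hf\|_{L^2(B)}+2\|\Delta_j^{4t}f\|_2\le C(ht^{-\alpha}+t^\gamma).$$
Thus $\|\Delta_i^hf\|_2\le Ch^{\gamma'}$ with $\gamma'=\gamma/(\gamma+\alpha)\in(1-\alpha,1)$. For $h>1$ this bound is trivial.

By strong connectivity, finitely many repetitions give one exponent $\gamma_*>1-\alpha$ valid for all the directions $Pe_i$. These directions span $\mathbb H$. The difference characterization of $H^\gamma$ gives the claim for $1-\alpha<\gamma<\gamma_*$. ∎

**Lemma A.3** (Corrector). *Let $\Sigma=\{x\in\mathbb S:\min_is_i(x)=0\}$. For every $B>0$, there is a smooth $0$-homogeneous function $g$ with $|g|+\|\nabla g\|\le1$ on $\mathbb S$ and $\mathcal Qg>B$ on $\Sigma$.*

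**Proof.** The functions $g_t=\sum_{i\ne j}(u_{ij}^2/r^2+t^2)^{3/4}$, $0<t\le1$, and their gradients are uniformly bounded on $\mathbb S$. There, the chain rule gives
$$\mathcal Qg_t\ge\tfrac34\sum_{i\ne j}(u_{ij}^2+t^2)^{-1/4}\,\Gamma(u_{ij}/r)-C.$$
At $x\in\Sigma$, strong connectivity gives $i,j$ with $q_{ij}>0$ and $s_i(x)=0<s_j(x)$. Then $u_{ij}(x)=0$ and $\Gamma(u_{ij}/r)=s_j/2>0$. The right side is therefore a continuous function that increases to infinity at each point of $\Sigma$ as $t\downarrow0$. By compactness, the divergence is uniform. Take $t$ small and divide $g_t$ by a fixed constant. ∎

**Lemma A.4** (Smoothing). *Assume $N=2$ or $\alpha>1/2$. Fix a smooth probability density $\varrho$ supported in the unit ball of $\mathbb H$. Let $t$ be a positive constant or the function $r^{-\theta}$. Where $t\le1/4$, put*
$$F^\sharp(x)=\int F(x+trh)\varrho(h)\,dh.$$
*Suppose that $F$ is $C^{1,1}$, with $\|\nabla^jF\|\le Br^{-j}$ for $j=0,1,2$ on the ball of radius $r/2$ about $x$. Then $F^\sharp$ is smooth near $x$, and at $x$*
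$$\|\nabla^j(F^\sharp-F)\|\le CBtr^{-j}\ \ (j=0,1),\qquad\|\nabla^2F^\sharp\|\le CBr^{-2},$$
$$\|\nabla^3F^\sharp\|\le CBt^{-1}r^{-3},\qquad|\mathcal QF^\sharp-(\mathcal QF)^\sharp|\le CBtr^{-\beta}.$$

**Proof.** The radius $b=tr$ satisfies $\|\nabla^jb\|\le Ctr^{1-j}$ for $j\le3$. Differentiating under the integral gives the first two bounds, and also
$$\nabla^2F^\sharp=(\nabla^2F)^\sharp+O(Btr^{-2}).$$
In the exact integral for $\nabla^2F^\sharp$, substitute $x'=x+bh$. A further derivative then falls only on smooth factors, and costs $C/b$. This gives the third bound, and the same substitution shows smoothness. The last bound follows because the $s_i$ are homogeneous and locally Lipschitz on $\mathbb H_0$, so that $|s_i(x+bh)-s_i(x)|\le Ctr^{2\alpha}$. ∎

**Lemma A.5** (Exact gauge). *Assume $N=2$ or $\alpha>1/2$. There is a locally $C^{1,1}$ gauge $\ell$ with*
$$\mathcal Q\ell+\kappa\Gamma(\ell)=0\quad\text{almost everywhere},$$
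*and a smooth $0$-homogeneous function $g$ with $\mathcal Qg>0$ wherever $\Gamma(\ell)=0$. For each $p'<\kappa$, there is a smooth gauge $\ell'$ with $\mathcal Q\ell'+p'\Gamma(\ell')<0$.*

**Proof.** For $N=2$, take $\ell=\ell'=\log r$ and $g=0$. Assume from now on that $N\ge3$ and $\alpha>1/2$.

*1) Regularization.* For small $\tau>0$, replace $s_i$ by
$$s_i^\tau=\sum_jq_{ij}(u_{ij}^2+\tau^2r^2)^\alpha\ge s_i,$$
and define $\mathcal Q^\tau,\Gamma^\tau,D^\tau$ accordingly. Then $D^\tau\to D$ uniformly on $\mathbb S$. All constants below are independent of $\tau$.

For real $p$, the map $\phi\mapsto\mathcal Q^\tau(r^p\phi)|_{\mathbb S}$ is an elliptic operator with smooth coefficients on the connected sphere. By the Krein–Rutman theorem, it has an algebraically simple principal eigenvalue $\lambda(p)$, with a smooth positive eigenfunction $\phi_p$ of mean one. Both depend smoothly on $p$, and $\lambda(0)=0$, $\phi_0=1$. The gauge $\ell_p=\log r+p^{-1}\log\phi_p$ satisfies
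$$\mathcal Q^\tau\ell_p+p\Gamma^\tau(\ell_p)=\frac{\lambda(p)}p\,r^{-\beta}.$$
The gauge and this identity extend smoothly to $p=0$.

Evaluation at the extrema of $\ell_p-\log r$ shows that $\lambda(p)/p$ lies between the extrema on $\mathbb S$ of $(D^\tau-2+p)\Gamma^\tau(\log r)$. It therefore vanishes at some $p=p_\tau$ with $|p|\le C$. Write $\ell=\log r+\varphi$ for the corresponding gauge, so that
$$\mathcal Q^\tau\ell+p\Gamma^\tau(\ell)=0.\tag{A.1}$$

*2) A uniform bound on $\varphi$.* Let $g$ be smooth and $0$-homogeneous, with $|g|+\|\nabla g\|\le1$ on $\mathbb S$. At a maximum of $\varphi+g$ on $\mathbb S$, and at a minimum of $\varphi-g$, we have $\|\nabla\varphi\|\le1$. At these points (A.1) gives $|\mathcal Q^\tau\varphi|\le C_0$, and hence $\mathcal Q^\tau g\le C_0$. The constant $C_0$ does not depend on $g$.

Choose $g$ by Lemma A.3 with $B=C_0+1$. For small $\tau$, both points lie in the compact set $K=\{x\in\mathbb S:\mathcal Qg\le C_0+1\}$, which is disjoint from $\Sigma$. Thus
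$$\max_{\mathbb S}\varphi\le\max_K\varphi+2,\qquad\min_{\mathbb S}\varphi\ge\min_K\varphi-2.\tag{A.2}$$

Let $\Omega$ be the open subset of $\mathbb A$ on which at most one $s_i$ vanishes. Any $N-1$ of the vectors $Pe_i$ span $\mathbb H$, so the $\mathcal Q^\tau$ are uniformly elliptic on compact subsets of $\Omega$. For $i\ne j$, the subspace $\{s_i=s_j=0\}$ has codimension at least two in $\mathbb H$. Otherwise $i$ and $j$ would hear only each other, contrary to strong connectivity. Hence $\Omega$ is connected. It contains $K$.

Let $\varsigma=1$ if $p\ge0$, and $\varsigma=-1$ otherwise. Add a constant to $\varphi$ so that $\min_{\mathbb S}\varsigma\varphi=0$. Put $v=(e^{p\ell}-1)/|p|$, or $v=\ell$ if $p=0$. Then $\mathcal Q^\tau v=0$ and $v\ge\varsigma\ell>-1$ on $\mathbb A$. By (A.2), $\min_Kv\le C$.

Harnack's inequality for positive solutions of uniformly elliptic equations [18, Ch. 9] gives $\max_K(v+1)\le C\min_K(v+1)\le C$. Using $v\ge\varsigma\ell$ and (A.2) again, we obtain $|\varphi|\le C$. Hence $|v|\le C$ on $\mathbb A$.

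*3) A uniform bound on second derivatives.* Put $v_{jl}=\partial_j\partial_lv$ and
$$Z=\sum_{j,l}v_{jl}^2,\qquad\Xi=\sum_{i,j,l}s_i^\tau(\partial_iv_{jl})^2,\qquad W=\sum_{i\ne j}|u_{ij}|^{-\beta}.$$
Direct differentiation gives $\|\nabla s_i^\tau\|^2\le CWs_i^\tau$ and $\|\nabla^2s_i^\tau\|\le CW$. Differentiating $\mathcal Q^\tau v=0$ twice gives
$$\sum_is_i^\tau\partial_i^2v_{jl}=-\sum_i\big(\partial_js_i^\tau\,\partial_iv_{il}+\partial_ls_i^\tau\,\partial_iv_{ij}+\partial_j\partial_ls_i^\tau\,v_{ii}\big).$$
It follows that
$$\sum_i\partial_i(s_i^\tau\partial_iZ)\ge2\Xi-C\sqrt{WZ\Xi}-CWZ\ge-CWZ.$$
Multiply by $\chi^2Z^{n-1}$, where $\chi\in C_c^\infty(\mathbb A)$ and $n\ge2$ is real, and integrate by parts. With $f=Z^{n/2}$, Lemma A.2 gives
$$\|\chi f\|_{H^\gamma}^2\le Cn\int W\chi^2f^2+C\int(\chi^2+\|\nabla\chi\|^2)f^2.\tag{A.3}$$

The fractional Hardy inequality [19] states that $\int_{\mathbb R}|u|^{-2b}|F(u)|^2du\le C_b\|F\|_{H^b(\mathbb R)}^2$ for $0<b<1/2$. Since $\alpha>1/2$, we may apply it with $b=1-\alpha$ on the lines normal to each hyperplane $u_{ij}=0$. This gives
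$$\int W\chi^2f^2\le C\|\chi f\|_{H^{1-\alpha}}^2.$$
As $1-\alpha<\gamma$, interpolation between $L^2$ and $H^\gamma$ absorbs the first term on the right of (A.3). By the Sobolev inequality, with $\vartheta=(N-1)/(N-1-2\gamma)>1$,
$$\|\chi f\|_{L^{2\vartheta}}^2\le Cn^C\int(\chi^2+\|\nabla\chi\|^2)f^2.$$
Iterate with $n=2\vartheta^k$ on nested annuli, using cutoffs with gradients $O(2^k)$. Since $\sum_kk\vartheta^{-k}<\infty$, we obtain $\sup_{\mathbb S}Z\le C\|Z\|_{L^2(\mathbb A)}$. The function $Z$ is $(2p-4)$-homogeneous, so
$$\sup_{\mathbb S}Z\le C\|Z\|_{L^2(\mathbb S)}.$$

On a compact set $K'\subset\mathbb S$ that avoids all the hyperplanes $u_{ij}=0$, the interior Schauder estimate [18, Ch. 6] and $|v|\le C$ give $Z\le C_{K'}$. Hence
$$\sup_{\mathbb S}Z\le C_{K'}+C|\mathbb S\setminus K'|^{1/2}\sup_{\mathbb S}Z.$$
Choosing the measure of $\mathbb S\setminus K'$ small proves that $\sup_{\mathbb S}Z\le C$.

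*4) Passage to the limit.* The functions $v$, and therefore the gauges $\ell$, are bounded in $C^2(\mathbb A)$. Along a subsequence $\tau\to0$, the numbers $p_\tau$ converge to some $p$, the gauges converge in $C^1$, and their Hessians converge weak-$*$. The limit $\ell$ is a locally $C^{1,1}$ gauge with $\mathcal Q\ell+p\Gamma(\ell)=0$ almost everywhere. Since $x\cdot\nabla\ell=1$, the zeros of $\Gamma(\ell)$ on $\mathbb S$ lie in $\Sigma$, where $\mathcal Qg>0$.

For $p'\ne p$ and $\ell'=\ell+\mu g$, we have almost everywhere
$$\mathcal Q\ell'+p'\Gamma(\ell')=(p'-p)\Gamma(\ell)+\mu\big[\mathcal Qg+2p'\Gamma(\ell,g)\big]+p'\mu^2\Gamma(g).\tag{A.4}$$
The right side is continuous, and the bracket is positive wherever $\Gamma(\ell)=0$. Take $\mu$ small, with the sign of $p'-p$. By compactness, (A.4) then has that strict sign on all of $\mathbb S$. Smoothing $\ell'$ by Lemma A.4, with a small constant $t$, gives a smooth gauge with the same strict sign.

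Definition (2) now gives $d\ge2-p'$ for every $p'>p$. Lemma A.1 gives $d\le2-p'$ for every $p'<p$. Hence $p=\kappa$, and all the claims follow. ∎

**Lemma A.6.** *The numbers $m,\eta$ and the functions $U,\Phi_\pm$ used in Step 2 exist.*

**Proof.** For every $m>\max\{\kappa,0\}$, definition (2) provides a smooth gauge $\ell_m$ with $\mathcal Q\ell_m+m\Gamma(\ell_m)>0$. The function $U_m=e^{m\ell_m}$ then satisfies $\mathcal QU_m\asymp r^{m-\beta}$. This gives $U$ for any $m$ in the required interval.

It suffices to define $\Phi_\pm$ for large $r$ and then extend them smoothly. If $\kappa<\beta$, take $\Phi_\pm=U_\beta$ and any $\eta\in(0,\theta)$.

Otherwise $d\le2\alpha$, so $N=2$ or $\alpha>1/2$ by Lemma A.1. Take $\ell$ and $g$ from Lemma A.5, and use Lemma A.4 with $t=r^{-\theta}$.

If $\kappa=\beta$, then
$$\mathcal Q\big(e^{\beta\ell}(\ell+\mu g)\big)=e^{\beta\ell}\big\{\beta\Gamma(\ell)+\mu[\mathcal Qg+2\beta\Gamma(\ell,g)]\big\}.$$
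The right side is continuous and $0$-homogeneous. As in (A.4), it is positive for small $\mu>0$. Take $\Phi_\pm=(e^{\beta\ell}(\ell+\mu g))^\sharp$. The smoothing error in $\mathcal Q\Phi_\pm$ is $O(r^{-\theta}\log r)$, so $\mathcal Q\Phi_\pm\asymp1$ for large $r$. Any $\eta\in(0,\theta)$ will do.

If $\kappa>\beta$, choose $0<\eta<\min\{\theta,\kappa-\beta\}$, and take $\ell'$ from Lemma A.5 with $p'=\kappa-\eta$. Put
$$\Phi_\pm=(e^{\kappa\ell})^\sharp\mp e^{(\kappa-\eta)\ell'}.$$
Since $\mathcal Qe^{\kappa\ell}=0$, the first term contributes $O(r^{\kappa-\beta-\theta})$ to $\mathcal Q\Phi_\pm$. Therefore $\pm\mathcal Q\Phi_\pm\asymp r^{\kappa-\beta-\eta}$ for large $r$, and this quantity tends to infinity.

In the last two cases, the size and derivative bounds in (7) follow from Lemma A.4. ∎

**Lemma A.7** (Escape from agreement). *For $y\in\mathbb H_0$, let $y'=y-cPLy+Pw(y)$. This is one iteration in the variable $y=z/\varepsilon$. Put $H_0(y)=\min\{\log\|y\|,0\}$. For $c\le1$,*
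$$EH_0(y')-H_0(y)\ge a\log^+(1/\|y\|)-C.$$
*For each $M_1$, there is $M_2$ such that $H_1(y)=\min\{\|y\|^2/M_2^2,1\}$ satisfies, for all small $c$,*
$$EH_1(y')-H_1(y)\ge a\|y\|^{2\alpha}\qquad(\|y\|\le M_1).$$
*Finally, if $\delta(0)\ne0$, then almost surely $\delta(k)\ne0$ for all $k$.*

**Proof.** Condition on the graph $A$, and put
$$b=\max_{i,j}\sigma_{ji}|a_{ij}||u_{ij}(y)|^\alpha,\qquad\hat r=\min\{\|y\|,1\}.$$
If $b=0$, then $y'=y$. If $b>0$, then by (A3) some coordinate of $y'$ has a conditional density bounded by $C/b$. This holds for every $c>0$ and proves the last assertion.

Since $\|Ly\|\le Cb\|y\|^{1-\alpha}$, we have $E[\|y'-y\|^2\mid A]\le Cb^2\|y\|^2/\hat r^2$. For $0<t\le1/2$, the density bound and Chebyshev's inequality give
$$\mathbb P(\|y'\|\le t\hat r\mid A)\le C\min\{t\hat r/b,\ b^2/\hat r^2\}\le Ct^{2/3}.$$
So the negative part of $H_0(y')-H_0(y)$ has uniformly bounded expectation.

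For $\|y\|\le1$, we have $E\|y'\|^2\ge a\|y\|^{2\alpha}$ and $E\|y'\|^3\le C\|y\|^{3\alpha}$. Hölder's inequality then gives $\mathbb P(\|y'\|\ge a\|y\|^\alpha)\ge a$. On this event,
$$H_0(y')-H_0(y)\ge(1-\alpha)\log(1/\|y\|)-C.$$
This proves the first assertion.

For $\|y\|\le M_1$ and small $c$, (5) gives $E\|y'\|^2-\|y\|^2\ge a\|y\|^{2\alpha}$. Also $E\|y'\|^3\le C_{M_1}\|y\|^{2\alpha}$. The second assertion follows from $\min\{t^2,M_2^2\}\ge t^2-t^3/M_2$, with $M_2\ge M_1$ sufficiently large. ∎

**Lemma A.8** (Gundy [20]). *Let $\Delta_k$ be martingale differences with conditional variances $v_k\in(0,\infty)$. Suppose that $E[|\Delta_k|\mid\mathcal F(k-1)]\ge a\sqrt{v_k}$ for a constant $a>0$. Then, up to a null set, $\sum_k\Delta_k$ converges to a finite limit exactly on the event $\{\sum_kv_k<\infty\}$.*
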